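# The Approximability of Minimax Regret Least Squares Under Structured Data Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares (LS) estimation when the data matrix and the output vector are known only up to bounded, structured perturbations, and an estimate is judged by its worst-case regret. The existing semi-definite programming (SDP) method for this problem optimizes a linearized regret, and we show that it can miss the minimax regret by an unbounded factor. We give guarantees for the regret itself, at every perturbation radius and without rank or conditioning assumptions. With $n$ unknowns and $p$ uncertain parameters, an estimate whose regret is within a factor $O(\sqrt{\min\{n,p\}})$ of the minimax value can be computed in polynomial time, although approximating that value is NP-hard even within nearly exponential factors. The factor $O(\sqrt n)$ holds for every uncertainty set with a worst-case oracle for quadratic costs, and in that setting it is optimal up to $O(\sqrt{\log n})$. For Toeplitz, Hankel and convolution perturbations we obtain an absolute constant. For general structures, the factor $p^{1/4-\epsilon}$ is impossible under the planted clique hypothesis.

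## 1. Introduction

This paper concerns the estimation of a deterministic vector from an inexact data matrix and an inexact output vector. The classical robust method minimizes the worst-case residual [3, 4]. It leads to an SDP, also for structured perturbations, but it can be governed by scenarios in which no estimate fits the data. The minimax regret criterion avoids this by charging an estimate only for the residual in excess of the best one attainable in each scenario. Criteria of this kind are widely used in signal processing [5, 6].

Vanli, Donmez and Kozat [1], building on [2], formulated minimax regret LS for unstructured, regularized and structured problems. The worst-case regret is the value of a nonconvex maximization. They therefore replaced the best attainable residual by its first order expansion and cast the resulting problems as SDPs. This leaves open whether any efficient estimator comes provably close to the true minimax regret.

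The closest later work is by Nietert and Kuhn [7]. For Wasserstein balls, which correspond to unstructured Frobenius norm perturbations, they give an exact convex reformulation. They also show that a spectral norm penalty attains the minimax rate. Their results do not cover structured perturbations. For uncertain convex quadratic problems, a relaxation with probabilistic guarantees is given in [9]. Hardness results for the regret of other losses appear in [8, 11], and a factor of two is known for linear costs with interval uncertainty [10]. We know of no earlier polynomial-time estimator with a worst-case approximation guarantee for the structured problem of [1].

Our contributions are as follows.

*i)* LS with an explicit spectral norm penalty has regret at most $100\sqrt p$ times the minimax regret, for every structure with $p$ parameters (Theorem 1).

*ii)* For any uncertainty set over which quadratic costs can be maximized, the factor $14\sqrt n$ is attainable in polynomial time (Theorem 2). With polynomially many such maximizations, the factor $\Omega(\sqrt{n/\log n})$ is unavoidable (Theorem 3).

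*iii)* For the structures that motivate [1], the factor is a constant: 22 for Toeplitz and Hankel perturbations and 60 for convolution perturbations (Theorem 4).

*iv)* Approximating the minimax regret value is NP-hard even within nearly exponential factors, and so is finding an estimate within a factor $1.1$ (Theorem 5). Under the planted clique hypothesis, no efficient estimator attains $p^{1/4-\epsilon}$ (Theorem 6).

Thus a provably good estimate can be found even though its regret cannot be evaluated. Each of our estimators enforces a few tractable conditions that every low-regret vector satisfies. We then show that any two vectors satisfying these conditions make similar predictions in all scenarios. This way of reasoning goes back to minimum distance estimation [12]. The new part is the choice of the conditions.

Section 2 describes the problem. Sections 3, 4 and 5 present the estimators for structured, general and Toeplitz uncertainties. Section 6 gives the hardness results, and Section 7 compares the estimators with existing methods on an example. Section 8 concludes the paper. The lower bounds are proved in the appendices.

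## 2. System Overview

### 2.1. Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $A^H$ is the conjugate transpose of $A$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The relation $A\succeq B$ means that $A-B$ is positive semi-definite.

### 2.2. Problem Description

A *scenario* is a pair $(\tilde H,\tilde y)\in\mathbb F^{m\times n}\times\mathbb F^m$. The regret of $x\in\mathbb F^n$ in this scenario is
$$r(x;\tilde H,\tilde y)=\|\tilde y-\tilde Hx\|^2-\min_w\|\tilde y-\tilde Hw\|^2 .$$
For a compact set $\mathcal U$ of scenarios, let
$$R(x)=\sup_{(\tilde H,\tilde y)\in\mathcal U}r(x;\tilde H,\tilde y),\qquad R^*=\inf_xR(x).$$
An estimator has *ratio* $c$ if its output $\hat x$ always satisfies $R(\hat x)\le cR^*$.

The structured model of [1], with the radii absorbed into $H_i$ and $y_i$, is
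$$\tilde H=H+\Delta(\alpha),\quad \Delta(\alpha)=\sum_{i=1}^p\alpha_iH_i,\quad \tilde y=y+\sum_{i=1}^p\beta_iy_i,\quad \|\alpha\|\le1,\ \|\beta\|\le1, \tag{1}$$
where $\alpha,\beta\in\mathbb F^p$. Vectors in the common kernel of $H,H_1,\dots,H_p$ affect no residual, so we may assume that this kernel is trivial.

The regularized regret of [1], in which the cost contains $\mu\|x\|^2$, is a special case. It is obtained by appending the rows $\sqrt\mu I$ to $H$ and zero rows to $y$, $H_i$ and $y_i$. All of our estimators therefore apply to it.

We state the guarantees for exact minimizers of convex programs. Solving these programs numerically replaces $\sqrt{R^*}$ by $\sqrt{R^*}+\epsilon$ in the bounds, at a cost polynomial in the input size and $\log(1/\epsilon)$.

**Lemma 1.** *Fix a scenario and write $r(x)$ for the regret.*

*(a) The number $\sqrt{r(x)}$ is the smallest $\rho\ge0$ such that $|(\tilde Hz)^H(\tilde Hx-\tilde y)|\le\rho\|\tilde Hz\|$ for all $z$.*

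*(b) For all $x,x'$, we have $|\sqrt{r(x)}-\sqrt{r(x')}|\le\|\tilde H(x-x')\|\le\sqrt{r(x)}+\sqrt{r(x')}$.*

*Consequently, $R(\hat x)\le(1+c)^2R^*$ whenever*
$$\|\tilde H(\hat x-x)\|\le c\sqrt{R(x)}\quad\text{for all $x$ and all scenarios in }\mathcal U. \tag{2}$$

*Proof of Lemma 1.* Let $\Pi$ be the orthogonal projector onto the range of $\tilde H$. By Pythagoras, $\sqrt{r(x)}=\|\Pi(\tilde Hx-\tilde y)\|=\|\tilde Hx-\Pi\tilde y\|$. This gives (a) and (b). Under (2), part (b) gives $\sqrt{R(\hat x)}\le(1+c)\sqrt{R(x)}$ for every $x$. $\square$

## 3. Structured Minimax Regret Estimation

In this section we construct a penalized LS estimator for the model (1). Let $G(z)=[H_1z,\dots,H_pz]$, so that $\Delta(\alpha)z=G(z)\alpha$. Define
$$\|z\|_W^2=p\|Hz\|^2+\|G(z)\|_F^2,\qquad Q(z,x)=\tfrac12\big(G(z)^HG(x)+G(x)^HG(z)\big),$$
and
$$N(x)=\max_{\|z\|_W\le1}\|Q(z,x)\|_F. \tag{3}$$
The Hermitian matrix $Q(z,x)$ is bilinear over the reals, so $N$ is a seminorm on $\mathbb F^n$ viewed as a real space. Both norms in (3) are Euclidean, so $N(x)$ is the largest singular value of a matrix that depends linearly on $x$.

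The first lemma shows that low regret forces $N$ to be small, with no loss in the dimensions.

**Lemma 2.** *For every $x$, we have $N(x)\le2\sqrt{R(x)}$.*

*Proof of Lemma 2.* Fix $z$, and put $\rho=\sqrt{R(x)}$, $a=\|Hz\|$, $e=Hx-y$ and $Q=Q(z,x)$. For a unit vector $\alpha$, Lemma 1(a) in the scenarios $(H\pm\Delta(\alpha),y)$ gives
$$\big|\operatorname{Re}\,(Hz\pm G(z)\alpha)^H(e\pm G(x)\alpha)\big|\le\rho\,\|Hz\pm G(z)\alpha\| .$$
Averaging over the two signs and using the parallelogram law, we get
$$\big|\operatorname{Re}\,(Hz)^He+\alpha^HQ\alpha\big|\le\rho\sqrt{a^2+\|G(z)\alpha\|^2}.$$
The nominal scenario gives $|(Hz)^He|\le\rho a$. Hence
$$|\alpha^HQ\alpha|^2\le2\rho^2\big(2a^2+\|G(z)\alpha\|^2\big)\quad\text{for all unit }\alpha. \tag{4}$$

Let $\sigma_1^2\ge\dots\ge\sigma_p^2$ be the eigenvalues of $G(z)^HG(z)$. Suppose that the $k$th largest eigenvalue $\lambda_k$ of $Q$ is positive. The span of the first $k$ eigenvectors of $Q$ contains a unit vector $\alpha$ orthogonal to the first $k-1$ eigenvectors of $G(z)^HG(z)$. For this vector, $\alpha^HQ\alpha\ge\lambda_k$ and $\|G(z)\alpha\|\le\sigma_k$. By (4),
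$$\lambda_k^2\le2\rho^2(2a^2+\sigma_k^2).$$
The same bound holds for the positive eigenvalues of $-Q$. There are at most $p$ nonzero eigenvalues in total, and each $\sigma_k$ is used at most twice. Therefore
$$\|Q\|_F^2\le2\rho^2\big(2pa^2+2\|G(z)\|_F^2\big)=4\rho^2\|z\|_W^2 .\qquad\square$$

The second lemma shows that $N$ and the nominal matrix together control all scenarios.

**Lemma 3.** *For every $d$, we have $\|G(d)\|^2\le\sqrt p\,\big(\|Hd\|^2+N(d)^2\big)$.*

*Proof of Lemma 3.* The matrix $Q=Q(d,d)=G(d)^HG(d)$ is positive semi-definite. Write $\|Q\|_F=\sqrt p\,t$, $u=\|Hd\|$ and $\nu=N(d)$. Then $\|G(d)\|_F^2=\operatorname{Tr}Q\le\sqrt p\,\|Q\|_F=pt$. The inequality $\|Q\|_F\le\nu\|d\|_W$ now gives
$$t^2\le\nu^2(u^2+t).$$
If $t>\nu^2+u^2$, then $t^2>\nu^2t+u^2t\ge\nu^2(t+u^2)$, which is a contradiction. Thus $\|G(d)\|^2\le\|Q\|_F\le\sqrt p\,(u^2+\nu^2)$. $\square$

**Theorem 1.** *In the model (1), over either field, every solution $\hat x$ of*
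$$\min_x\ \|y-Hx\|^2+N(x)^2 \tag{5}$$
*satisfies $R(\hat x)\le100\sqrt p\,R^*$. Problem (5) is an SDP of polynomial size.*

*Proof of Theorem 1.* Up to a constant, the objective is $J(x)=r(x;H,y)+N(x)^2$. By Lemma 3, $\|Hd\|^2+N(d)^2$ vanishes only at $d=0$, so a minimizer exists.

Fix any $x$ and put $\rho=\sqrt{R(x)}$ and $d=\hat x-x$. Lemma 2 gives $J(\hat x)\le J(x)\le5\rho^2$. By Lemma 1(b) and the triangle inequality,
$$\sqrt{\|Hd\|^2+N(d)^2}\le\sqrt{J(\hat x)}+\sqrt{J(x)}\le2\sqrt5\,\rho .$$
Lemma 3 then gives, in every scenario,
$$\|\tilde Hd\|\le\|Hd\|+\|G(d)\|\le4\sqrt5\,p^{1/4}\rho .$$
This is (2), and $(1+4\sqrt5\,p^{1/4})^2<100\sqrt p$.

For the SDP form, take a real basis $z_j$ of $\mathbb F^n$ that is orthonormal for $\|\cdot\|_W$. Let the $j$th column of the real matrix $M(x)$ list the real and imaginary parts of the entries of $Q(z_j,x)$. Then $N(x)=\|M(x)\|$, and (5) is equivalent to
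$$\min\ \gamma_1+\gamma_2\quad\text{subject to}\quad
\begin{bmatrix}\gamma_1&(y-Hx)^H\\ y-Hx&I\end{bmatrix}\succeq0,\quad
\begin{bmatrix}\gamma_2I&M(x)^T\\ M(x)&I\end{bmatrix}\succeq0 .\qquad\square$$

**Remark 1.** The estimator does not use the vectors $y_i$. The same $\hat x$ has the stated ratio for every compact set of output perturbations that contains zero. The uncertainty set may also contain rank deficient matrices, at which the expansion used in [1] breaks down.

## 4. Minimax Regret Estimation Under General Uncertainties

We now allow an arbitrary compact set $\mathcal U$. We work over $\mathbb R$, since a complex problem is a real problem with $2n$ unknowns. Each scenario has a Gram matrix
$$\Gamma=[\tilde H\ \ \tilde y]^T[\tilde H\ \ \tilde y]=\begin{bmatrix}K&b\\ b^T&\|\tilde y\|^2\end{bmatrix},\qquad K=\tilde H^T\tilde H,\quad b=\tilde H^T\tilde y .$$
A *worst-case oracle* receives a symmetric matrix $C$ and returns the Gram matrix of a scenario that maximizes $\operatorname{Tr}(C\Gamma)$. For example, one call evaluates the worst-case residual of a given $x$.

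For the running time, we assume that we are given $B\ge2$ with $\|\Gamma\|\le B$ on $\mathcal U$. We are also given a convex combination of the Gram matrices whose $K$ block is at least $B^{-1}I$.

**Theorem 2.** *There is an estimator such that, for all $x$ and all scenarios,*
$$\|\tilde H(\hat x-x)\|^2\le7\sqrt n\,R(x). \tag{6}$$
*In particular, $R(\hat x)\le14\sqrt n\,R^*$. It is computed to accuracy $\epsilon$ with a number of oracle calls and operations polynomial in $n$ and $\log(B/\epsilon)$.*

*Proof of Theorem 2.* We first compute an approximate D-optimal design, in the manner of [13, 14]. That is, we find a convex combination $\bar\Gamma$ of Gram matrices, with blocks $\bar K$ and $\bar b$, such that
$$\operatorname{Tr}(\bar K^{-1}K)\le2n\quad\text{in all scenarios.} \tag{7}$$
Start from the given combination. One oracle call tests (7). If it returns a violating $\Gamma$, replace $\bar\Gamma$ by $(2n\bar\Gamma+\Gamma)/(2n+1)$. This multiplies $\det\bar K$ by at least
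$$\Big(1+\frac1{2n}\Big)^{-n}\Big(1+\frac{\operatorname{Tr}(\bar K^{-1}K)}{2n}\Big)\ge2e^{-1/2}>1.2 .$$
The determinant lies between $B^{-n}$ and $B^n$, so there are $O(n\log B)$ updates.

Let $z_1,\dots,z_n$ be the columns of $\bar K^{-1/2}$. Define $\Phi(x)$ as the smallest $\rho$ such that
$$\|\bar K^{-1/2}(\bar Kx-\bar b)\|\le\rho \tag{8}$$
and
$$2\,|z_i^T(Kx-b)|\le\rho\Big(t+\frac{z_i^TKz_i}{t}\Big) \tag{9}$$
for all scenarios, all $i\le n$ and all $t\in\{1,\dots,2n\}$. The function $\Phi$ is convex and coercive. Let $\hat x$ minimize it.

For fixed $x,\rho,i,t$ and a fixed sign inside the absolute value, condition (9) is affine in $\Gamma$. Thus $4n^2$ oracle calls either verify all of (9) or produce a violated linear constraint on $x$. Also, $\bar K\succeq B^{-2n}I$, and we show next that $\Phi(0)\le\sqrt{R(0)}\le\sqrt B$. The Lipschitz constant of $\Phi$ and the norm of its minimizers are therefore at most $B^{O(n)}$. Bisection on $\rho$ and the ellipsoid method [15] give the stated running time.

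We claim that $\Phi(x)\le\sqrt{R(x)}$. With $\rho=\sqrt{R(x)}$, Lemma 1(a) reads
$$|z^T(Kx-b)|\le\rho\sqrt{z^TKz}\quad\text{for all }z .$$
The inequality between the arithmetic and geometric means gives (9). Averaging over the scenarios that form $\bar\Gamma$, and using the concavity of the square root, gives the same bound for $(\bar K,\bar b)$. That bound is (8).

Next, fix a scenario and put $k_i=z_i^TKz_i$, so that $\sum_ik_i\le2n$ by (7). For $t=\lfloor\sqrt{k_i}\rfloor+1\le2n$ we have $0<t-k_i/t<2$, and hence
$$\tfrac14(t+k_i/t)^2=k_i+\tfrac14(t-k_i/t)^2\le k_i+1 .$$
Squaring (9) and summing over $i$ yields
$$\|\bar K^{-1/2}(Kx-b)\|\le\sqrt{3n}\,\Phi(x)\quad\text{for all }x. \tag{10}$$

Finally, fix $x$ and put $\rho=\sqrt{R(x)}$ and $d=\hat x-x$. Then $\Phi(\hat x)\le\Phi(x)\le\rho$. Applying (8) and (10) to both vectors gives $\|\bar K^{1/2}d\|\le2\rho$ and $\|\bar K^{-1/2}Kd\|\le2\sqrt{3n}\,\rho$. Therefore
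$$\|\tilde Hd\|^2=d^TKd\le4\sqrt{3n}\,\rho^2\le7\sqrt n\,\rho^2 .$$
The ratio follows from Lemma 1 and $(1+\sqrt7)^2<14$. $\square$

**Corollary 1.** *In the model (1), over either field, the ratio $\min\{100\sqrt p,\ 20\sqrt n\}$ is attainable in polynomial time.*

*Proof of Corollary 1.* Apply Theorem 2 to the scenarios with $\beta=0$. Start from the average of the scenarios in which $\alpha$ is a signed coordinate vector. The oracle maximizes a quadratic polynomial over a ball, which takes polynomial time to any accuracy [16]. An oracle error $\epsilon$ adds at most $\epsilon$ to the bound in (7) and to $\Phi$. These scenarios contain every matrix $\tilde H$ of (1), and their worst-case regret is at most $R(x)$. Hence (6) holds for the whole model, with $2n$ in place of $n$ over $\mathbb C$. We use this estimator or that of Theorem 1, whichever has the smaller bound. $\square$

The next theorem shows that the exponent in Theorem 2 is optimal.

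**Theorem 3.** *Consider a randomized estimator that makes at most $q\ge1$ oracle calls and has unlimited computing power. There is an uncertainty set, with $B=O(n)$ and with full rank data matrices, on which with probability at least $3/4$*
$$R(\hat x)\ge\frac1{24}\sqrt{\frac{n}{2\ln(24qn)}}\;R^*\qquad\text{and}\qquad R^*>0 .$$

The proof is given in Appendix A. In particular, attaining the ratio $n^{1/2-\epsilon}$ requires $\exp(\Omega(n^{2\epsilon}))$ oracle calls.

## 5. Toeplitz and Hankel Minimax Regret Estimation

For the structures that arise in system identification, a short list of scenarios is enough. We first state the general principle.

**Lemma 4.** *In the model (1), let $\alpha^j$ be finitely many unit vectors, and put $\Delta_j=\Delta(\alpha^j)$. Suppose that*
$$\max_{\|\alpha\|\le1}\|\Delta(\alpha)z\|^2\le\kappa\max_j\|\Delta_jz\|^2\quad\text{for all }z. \tag{11}$$
*Then a minimizer $\hat x$ of $\max_{j,\pm}r(x;H\pm\Delta_j,y)$ has ratio $(1+2\sqrt{1+\kappa})^2$. This minimization is a second-order cone program.*

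*Proof of Lemma 4.* Fix $x$ and put $\rho=\sqrt{R(x)}$ and $d=\hat x-x$. Both vectors have regret at most $\rho^2$ in the listed scenarios, so $\|(H\pm\Delta_j)d\|\le2\rho$. By the parallelogram law, $\|Hd\|^2+\|\Delta_jd\|^2\le4\rho^2$. The Cauchy–Schwarz inequality gives
$$\|\tilde Hd\|\le\|Hd\|+\sqrt\kappa\,\max_j\|\Delta_jd\|\le2\sqrt{1+\kappa}\,\rho ,$$
and Lemma 1 applies. Each $\sqrt{r}$ is the norm of an affine function of $x$, which gives the cone program. $\square$

For a general structure, the coordinate vectors guarantee only $\kappa=p$. The resulting ratio $O(p)$ is of the order of the square of that in Theorem 1. For shift invariant structures, sinusoids do much better.

**Theorem 4.** *Let $H$, $y$, the vectors $y_i$ and the radius $\delta>0$ be arbitrary, over either field.*

*(a) Let $\Delta(\alpha)$ be the $m\times n$ Toeplitz matrix $(\delta\alpha_{k-l})$ or Hankel matrix $(\delta\alpha_{k+l})$, where $m\ge n$ and $p=m+n-1$. Then $O(n)$ explicit scenarios give the ratio $22$.*

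*(b) Let $\Delta(\alpha)z=\delta\,\alpha*z$ be the full convolution with $p$ taps. Then $O(p)$ explicit scenarios give the ratio $60$.*

*Both statements also hold for the regularized regret.*

*Proof of Theorem 4.* We verify (11), which is unaffected by scaling or by appending zero rows. So let $\delta=1$. For a sequence $z$, write $\hat z(\theta)=\sum_lz_le^{-2\pi\mathrm il\theta}$. Let $e_\theta$ be the unit parameter vector with entries $e^{2\pi\mathrm ik\theta}/\sqrt p$.

It suffices to treat $\mathbb F=\mathbb C$. Indeed, for real $z$,
$$\|\Delta(e_\theta)z\|^2=\|\Delta(\operatorname{Re}e_\theta)z\|^2+\|\Delta(\operatorname{Im}e_\theta)z\|^2,\qquad\|\operatorname{Re}e_\theta\|^2+\|\operatorname{Im}e_\theta\|^2=1 .$$
We may therefore replace $e_\theta$ by its nonzero real and imaginary parts, normalized, without increasing $\kappa$.

(a) Reversing the columns turns a Hankel matrix into a Toeplitz matrix. In the Toeplitz case, $\Delta(\alpha)z$ is a part of the convolution $\alpha*z$. With $M=\max_\theta|\hat z(\theta)|$, we have
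$$\|\Delta(\alpha)z\|\le M\|\alpha\|,\qquad\|\Delta(e_\theta)z\|^2=\frac mp|\hat z(\theta)|^2\ge\frac12|\hat z(\theta)|^2 .$$
Multiply $\hat z$ by a unimodular exponential so that its frequencies are centered and its value at a maximizer $\theta_0$ is $M$. Let $f$ be the real part of the result. Then $f(\theta_0)=M$ and $f'(\theta_0)=0$. Bernstein's inequality gives $|f''|\le\pi^2n^2M$.

Some grid point $\theta_j=j/(4n)$ is within $1/(8n)$ of $\theta_0$, so $|\hat z(\theta_j)|\ge(1-\pi^2/128)M$. Thus the $4n$ vectors $e_{\theta_j}$ satisfy (11) with $\kappa=2(1-\pi^2/128)^{-2}<2.35$. The ratio in Lemma 4 is below $22$.

(b) Here $\|\Delta(\alpha)z\|^2=\int_0^1|\hat\alpha|^2|\hat z|^2$. Divide the circle into $2p$ equal arcs $I_j$ centered at $\theta_j=j/(2p)$, and let $\nu=\max_j\int_{I_j}|\hat z|^2$. We use Gallagher's large sieve argument [17].

For a unit vector $\alpha$, let $f$ be $\hat\alpha$ with its frequencies centered. Then $\int_0^1|f|^2=1$ and $\int_0^1|f'|^2\le\pi^2p^2$. On each arc,
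$$\max_{I_j}|f|^2\le2p\int_{I_j}|f|^2+2\int_{I_j}|ff'| .$$
The sum of these maxima is at most $2p+2\pi p$, so $\|\Delta(\alpha)z\|^2\le(2+2\pi)p\nu$.

On the other hand, for $\theta=\theta_j+\phi$ with $|\phi|\le1/(4p)$,
$$|\hat e_{\theta_j}(\theta)|^2=\frac{\sin^2(\pi p\phi)}{p\sin^2(\pi\phi)}\ge\frac{8p}{\pi^2}.$$
Hence $\max_j\|\Delta(e_{\theta_j})z\|^2\ge8p\nu/\pi^2$. Thus (11) holds with $\kappa=(1+\pi)\pi^2/4<10.3$, and the ratio is below $60$. $\square$

## 6. Hardness of Structured Minimax Regret Estimation

We now show that approximation is unavoidable in the model (1). The results hold over both fields. They hold even when the output vector is exact and every $\tilde H$ has full column rank, as assumed in [1].

**Theorem 5.** *(a) For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate $R^*$ within a factor $2^{\ell^{1-\epsilon}}$, where $\ell$ is the length of the input.*

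*(b) It is NP-hard to find $\hat x$ with $R(\hat x)\le1.1R^*$.*

The proof is given in Appendix B. It hides a scenario in which part of the data matrix loses rank. The hardness of detecting singularity under uncertainty is classical [19].

The *planted clique hypothesis* states the following. For every fixed $\epsilon>0$ and $k\le n^{1/2-\epsilon}$, no randomized polynomial-time test distinguishes, with error probability tending to zero, the random graph $G(n,1/2)$ from the same graph with a clique added on $k$ random vertices.

**Theorem 6.** *Under the planted clique hypothesis, for every fixed $\epsilon\in(0,1/4)$, no polynomial-time estimator for the model (1) has ratio $p^{1/4-\epsilon}$. This holds already for instances with $p+1$ unknowns and $2p+1$ equations.*

The proof is given in Appendix C.

**Remark 2.** The underlying reduction, Proposition 1 in Appendix C, needs no hypothesis. It turns an estimator of ratio $c$ into an algorithm that recovers a rank-one tensor of order three from arbitrary noise, whenever the signal exceeds the norm of the noise by a factor $864c$. The best guarantees that we know for this task in dimension $n$ require a factor $\sqrt n$, up to logarithms [23]. A smaller exponent in Corollary 1 would improve them.

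## 7. An Example

We show that the existing estimators have no bounded ratio, even for $n=p=2$. Let $0<\tau<1/2$, let the unknown be $(w,u)$, and take
$$\tilde H(w,u)=\big(4u/\tau,\ \ \tau w,\ \ \alpha_1(w-u),\ \ 2\alpha_2u\big),\qquad\tilde y=(4/\tau,0,0,0).$$

The nominal system has the exact solution $(0,1)$, so LS and total LS return $w=0$. The worst-case residual is
$$16\tau^{-2}|u-1|^2+\tau^2|w|^2+\max\{|w-u|^2,\,4|u|^2\}.$$
For each $u$ it is minimized only at $w=0$, so the structured robust LS estimator [3] also returns $w=0$. Since the nominal residual is zero, the best attainable residual and its gradient vanish at $\alpha=0$. The linearized regret of [1, Theorem 3] is therefore the residual itself, and that estimator returns $w=0$ as well.

In the scenario $\alpha=(1,0)$, every vector with $w=0$ has squared residual at least $|u-1|^2+|u|^2\ge1/2$. The vector $(1,1)$ has squared residual $\tau^2$ there. All four estimators thus have regret at least $1/4$.

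In a general scenario, the residual vector of $(1,1)$ is $e=(0,\tau,0,2\alpha_2)$. For $h=\tilde H(z,t)$ we have
$$|h^He|\le\tau|h_2|+4|t|=\tau(|h_1|+|h_2|)\le\sqrt2\,\tau\|h\| .$$
Hence $R^*\le2\tau^2$ by Lemma 1(a). The four estimators lose a factor of at least $1/(8\tau^2)$, which is unbounded as $\tau\to0$. The estimator of Corollary 1 loses a factor below $29$ for every $\tau$.

## 8. Conclusion

The minimax regret of structured LS is NP-hard to approximate, yet estimates with provably small regret can be computed efficiently. For general uncertainty sets given by a worst-case oracle, the best polynomial-time ratio is $\sqrt n$ up to a factor $O(\sqrt{\log n})$. For Toeplitz, Hankel and convolution perturbations, a constant ratio is attainable.

For explicitly given structures with $p$ parameters, we have not determined the exact exponent of the ratio. It is at most $1/2$, and it is at least $1/4$ under the planted clique hypothesis. We have not tried to optimize the constants.

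## Appendix A. Proof of Theorem 3

We hide one distant point from the oracle, as in lower bounds for the radius of a convex body [18]. Let $T=\sqrt{n/(2\ln(24qn))}$. Let $\mathcal G_0$ consist of the matrices
$$\Gamma=\begin{bmatrix}K&b\\ b^T&n\end{bmatrix}\quad\text{with}\quad I\preceq K\preceq3I,\quad\|b\|\le1 .$$
For $v\in\{\pm n^{-1/2}\}^n$, let $\mathcal G_v$ be $\mathcal G_0$ together with the matrix of the same form with
$$K_v=2I+Tvv^T,\qquad b_v=Tv .$$
All these matrices satisfy $b^TK^{-1}b\le n$, so they are positive semi-definite. They are the Gram matrices of the scenarios $[\tilde H\ \ \tilde y]=\Gamma^{1/2}$, in which the regret is $(Kx-b)^TK^{-1}(Kx-b)$. We give the estimator $B=2n+3$ and the starting point $K=2I$, $b=0$.

The scenarios with $K=I$ show that $R^*\ge1$. The claim is therefore trivial if $T<4$, and we assume $T\ge4$. The vector $x=v$ has regret at most $3+2+1=6$ on $\mathcal G_0$ and regret $4/(2+T)$ in the extra scenario. So $R^*\le6$ for $\mathcal G_v$.

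Fix an oracle for $\mathcal G_0$. Let the oracle for $\mathcal G_v$ return the same answer whenever that answer is optimal. Consider a query $C$ with upper left block $C_1$ and upper right column $c_2$. Omit the term $2\operatorname{Tr}C_1$ and the contribution of the corner entry, which are common to all scenarios. The maximum over $\mathcal G_0$ and the value at the extra matrix are then
$$\sum_j|\lambda_j(C_1)|+2\|c_2\|\qquad\text{and}\qquad Tv^TC_1v+2Tc_2^Tv ,$$
respectively. The second is at most the first if
$$|u^Tv|\le\|u\|/T \tag{12}$$
holds for $u=c_2$ and for each vector $u$ in an orthonormal eigenbasis of $C_1$.

Fix the random bits of the estimator and run it on $\mathcal G_0$. Its queries and its output $\hat x$ determine at most $q(n+1)+1\le3qn$ vectors $u$, where we include $u=\hat x$. Choose $v$ uniformly at random. By Hoeffding's inequality, each of these vectors violates (12) with probability at most $2e^{-n/(2T^2)}=1/(12qn)$. With probability at least $3/4$, none does. In that event the run on $\mathcal G_v$ is identical and returns the same $\hat x$.

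If $\|\hat x\|^2\ge T/4$, the scenario $K=I$, $b=0$ gives $R(\hat x)\ge T/4$. Otherwise (12) gives $|v^T\hat x|\le1/4$. Lemma 1(a), with $z=v$ in the extra scenario, then gives
$$R(\hat x)\ge\frac{\big(T-(2+T)v^T\hat x\big)^2}{2+T}\ge\frac{(5T/8)^2}{3T/2}\ge\frac T4 .$$
In both cases $R(\hat x)\ge(T/24)R^*$. Averaging over the random bits yields a fixed $v$ for which this happens with probability at least $3/4$. $\square$

## Appendix B. Proof of Theorem 5

We reduce from PARTITION. Given positive integers $a_1,\dots,a_k$, the question is whether $\sum_ia_is_i=0$ for some signs $s_i=\pm1$. Let $\eta=2^{-L}$, where $L$ is a sufficiently large polynomial in the length of the instance. In particular, $5k\eta\sum_ia_i<1$.

The unknown is $x=(x_0,\dots,x_k)$. The parameter is $\alpha=(\alpha_0,\dots,\alpha_k)$ with $\|\alpha\|\le1$. Put $\gamma_i=2k\alpha_i$. Let $A(\alpha)x$ be the vector with entries
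$$x_i-\gamma_ix_0,\quad x_0-\gamma_ix_i\quad(1\le i\le k),\qquad\sum_{i\ge1}a_ix_i,\qquad(\alpha_0-\tfrac45)x_0 .$$
Define
$$\tilde Hx=\big(\eta^{-2}A(\alpha)x,\ x_0,\ \gamma_1x_0\big),\qquad y=(0,0,3).$$
This matrix is affine in $\alpha$ and always has full column rank.

Call $\alpha$ *special* if $\|A(\alpha)z\|\le\eta$ for some $z$ with $z_0=1$. In that case $|\alpha_0-4/5|\le\eta$, and
$$|1-\gamma_i^2|\le|1-\gamma_iz_i|+|\gamma_i|\,|z_i-\gamma_i|\le3k\eta .$$
One of the numbers $|1\pm\gamma_i|$ is at least one. Hence there are signs $s_i$ with $|\gamma_i-s_i|\le3k\eta$ and $|z_i-s_i|\le4k\eta$. It follows that $|\sum_ia_is_i|\le5k\eta\sum_ia_i<1$. Thus special parameters exist only if there is a partition.

By Lemma 1(a), the regret of $x=0$ at $\alpha$ is
$$\sup_{z:\,z_0=1}\frac{9|\gamma_1|^2}{\eta^{-4}\|A(\alpha)z\|^2+1+|\gamma_1|^2}\le\begin{cases}36k^2\eta^2&\text{if $\alpha$ is not special,}\\[2pt] \frac92+14k\eta&\text{if $\alpha$ is special.}\end{cases} \tag{13}$$
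The second bound uses $t^2/(1+t^2)\le t/2$ for $t\ge0$.

Conversely, suppose that $s$ is a partition, normalized so that $s_1=1$. The parameters $\alpha^\pm=(4/5,\pm s/(2k))$ lie in the unit ball. For $z=(1,\pm s)$ they give $\tilde Hz=(0,1,\pm1)$. By Lemma 1(a), the regret of any $x$ at $\alpha^\pm$ is at least $|2x_0\mp3|^2/2$. So
$$\text{every $x$ has regret at least $9/2$ at $\alpha^+$ or at $\alpha^-$.} \tag{14}$$

(a) By (13) and (14), $R^*\le36k^2\eta^2$ if there is no partition, and $R^*\ge9/2$ otherwise. The gap is $4^L/(8k^2)$. The length $\ell$ is at most $L$ times a fixed polynomial in the length of the PARTITION instance. For a large enough polynomial $L$, the gap exceeds the square of $2^{\ell^{1-\epsilon}}$.

(b) Add two unknowns $w,u$ and two equations with residuals $w-\alpha_0u$ and $\eta^{-1}(u-1)$. The system is block diagonal, and the new block is square and invertible. The new block therefore adds
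$$|w-\alpha_0u|^2+\eta^{-2}|u-1|^2$$
to the regret. Below, $o(1)$ denotes a term that tends to zero with $k\eta$. Let $(\hat x,\hat w,\hat u)$ have regret at most $1.1R^*$.

If there is no partition, the vector $(0,0,1)$ shows that $R^*\le1+o(1)$. Hence $\hat u=1+o(1)$. Maximizing over $|\alpha_0|=1$ gives $(|\hat w|+|\hat u|)^2\le1.1+o(1)$. Thus $|\hat w|\le0.05+o(1)$.

If there is a partition, consider the vector $(0,4/5,1)$. By (13), its regret is at most $(9/5)^2+o(1)$ at parameters that are not special, and at most $9/2+o(1)$ at special ones. So $R^*\le9/2+o(1)$, and again $\hat u=1+o(1)$. By (14),
$$\tfrac92+|\hat w-\tfrac45\hat u|^2\le4.95+o(1).$$
Thus $|\hat w|\ge0.8-\sqrt{0.45}-o(1)\ge0.12-o(1)$.

Comparing $|\hat w|$ with $0.1$ decides the instance. $\square$

## Appendix C. Proof of Theorem 6

For a real $n\times n\times n$ tensor $S$ and $z\in\mathbb F^n$, let $S(z)$ be the matrix with entries $\sum_iS_{ijl}z_i$. Put $\|S\|=\max_{\|z\|\le1}\|S(z)\|$. Given $S$ and $T\ge1$, consider the instance with unknown $(x,u)\in\mathbb F^n\times\mathbb F$, parameter $\alpha\in\mathbb F^n$, and
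$$\tilde H(x,u)=\Big(\frac{S(x)\alpha-Tu\alpha}{\sqrt T},\ x,\ Tu\Big),\qquad y=(0,0,T). \tag{15}$$
It has the form (1) with $p=n$, and $\tilde H$ always has full column rank.

**Proposition 1.** *Let $S=T\,v\otimes v\otimes v+E$, where $v$ is a real unit vector and $\|E\|\le1$. Let $c\ge1$ and $T\ge864c$. If $(\hat x,\hat u)$ has regret at most $cR^*$ in (15), then*
$$|v^T\hat x|\ge\tfrac12,\qquad\|\hat x\|\le\tfrac14\sqrt T .$$
*Consequently, $S(\hat x)$ is within $\sqrt T/4$ of a multiple of $vv^T$ of norm at least $T/2$, and $\|S(\hat x)\|>2\|\hat x\|$.*

*Proof of Proposition 1.* We first show that $R(v,1)\le6$. Put $\alpha_\perp=\alpha-vv^T\alpha$. The residual vector of $(v,1)$ is
$$e=\big(-\sqrt T\,\alpha_\perp+E(v)\alpha/\sqrt T,\ \ v,\ \ 0\big).$$
Let $h=(h_1,h_2,h_3)=\tilde H(z,t)$. The rank-one part of $S(z)\alpha$ is parallel to $v$, and hence orthogonal to $\alpha_\perp$. Therefore
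$$\sqrt T\,|h_1^H\alpha_\perp|\le\|E(z)\|+T|t|\le\|h_2\|+|h_3| .$$
It follows that $|h^He|\le\|h_1\|+2\|h_2\|+|h_3|\le\sqrt6\,\|h\|$. Lemma 1(a) gives $R(v,1)\le6$.

Put $d=\hat x-v$ and $t=\hat u-1$. Lemma 1(b) in the scenario $\alpha=v$ gives
$$\|\tilde H(d,t)\|\le D:=2\sqrt{6c}\le\sqrt T/6 .$$
The last two blocks give $\|d\|\le D$ and $|t|\le D/T$. Multiplying the first block by $v^T$ gives
$$\big|\sqrt T\,v^Td+v^TE(d)v/\sqrt T-\sqrt T\,t\big|\le D .$$
Hence $|v^Td|\le D/\sqrt T+2D/T\le1/2$, and so $|v^T\hat x|\ge1/2$. Also $\|\hat x\|\le1+\sqrt T/6\le\sqrt T/4$. The last claims follow from $S(\hat x)=T(v^T\hat x)vv^T+E(\hat x)$. $\square$

Now take a graph on $n$ vertices. Put $g_{ij}=1$ for an edge, $g_{ij}=-1$ for a non-edge, and $g_{ii}=0$. Its parity tensor is $P_{ijl}=g_{ij}g_{jl}g_{li}$. We use two published results.

The first is due to Frieze and Kannan [20], who introduced this tensor for the planted clique problem; see also [21, Theorem 1]. For $G(n,1/2)$, with probability tending to one, the maximum of $|\sum P_{ijl}z_iz_jz_l|$ over real unit vectors is at most $\sqrt n\,(\log n)^{O(1)}$. By polarization, and by splitting vectors into real and imaginary parts, the same bound holds for $\|P\|$ over either field.

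The second is the matrix Chernoff bound [22]. Let $X_l$ be independent positive semi-definite $s\times s$ matrices with $\|X_l\|\le L$ and $\|\sum_l\mathbb EX_l\|\le\mu$. Then $\Pr(\|\sum_lX_l\|\ge t)\le s(e\mu/t)^{t/L}$ for $t\ge\mu$.

Plant a clique on a set $V$ of $k\le\sqrt n$ vertices, and let $v=\mathbf 1_V/\sqrt k$. We claim that, with probability tending to one,
$$\|P-k^{3/2}\,v\otimes v\otimes v\|\le\sqrt n\,(\log n)^{O(1)}. \tag{16}$$
Split this tensor into eight blocks, according to which of the three indices lie in $V$.

A block with at most one index in $V$ is a block of the parity tensor before planting. Its norm is bounded by the first result. In the block with all indices in $V$, only the entries with a repeated index are nonzero. Its Frobenius norm is at most $\sqrt3\,k$.

A block with exactly two indices in $V$ unfolds into a matrix with rows $w_l=(g_{il}g_{jl})_{i\ne j\in V}$ for $l\notin V$. The norm of the block is at most the spectral norm of this matrix. The rows are independent, with $\|w_l\|^2\le k^2\le n$ and $\|\mathbb Ew_lw_l^T\|\le2$. Apply the Chernoff bound with $L=n$, $\mu=2n$ and $t=n\log n$. It shows that the spectral norm is at most $\sqrt{n\log n}$ with probability tending to one. This proves (16).

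Suppose that a polynomial-time estimator has ratio $c=n^{1/4-\epsilon}$ when $p=n$. Let $k$ and $T$ be the largest perfect squares not exceeding $n^{1/2-\epsilon/2}$ and $n^{1/4-7\epsilon/8}$, respectively. For large $n$ we have $T\ge864c$. Put $S=Tk^{-3/2}P$. The scale factor $Tk^{-3/2}$ is $O(n^{-1/2-\epsilon/8})$, and the instance (15) has rational data of polynomial size. Run the estimator on it.

Without a planted clique, $\|S\|\le1$ with probability tending to one, so $\|S(\hat x)\|\le\|\hat x\|$. With a planted clique, (16) and Proposition 1 give $\|S(\hat x)\|>2\|\hat x\|$ with probability tending to one. Computing the spectral norm of the matrix $S(\hat x)$ therefore distinguishes the two cases. This contradicts the hypothesis. $\square$
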